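# The price of a second head in logical forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forgetting is comparatively easy when every symbol is the head of at most one axiom. This article studies formulae that are equivalent to ones with few exceptions to this rule. In propositional definite Horn logic, duplicated heads are cheap but hard to minimize. Forgetting takes time $2^{O(k)}$ times a polynomial if some equivalent formula has $k$ of them, yet telling $k$ from more than $N^{1/(12k)}$ on $N$ variables is W[P]-hard. In the description logic $\mathcal{EL}$ the opposite holds. An equivalent ontology with the fewest general inclusions can be computed in polynomial time. Yet one general inclusion added to an acyclic terminology makes the existence of the result of forgetting ExpTime-complete, and its size triply exponential in the worst case.

## 1 Introduction

To forget some symbols from a formula is to find a formula without them that has the same consequences on the other symbols. A definite Horn formula is single-head if no two of its clauses have the same head. Forgetting from it takes polynomial time [Lib20a].

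Liberatore [Lib20b, Lib20c] proposed to exploit this by first reconstructing the input as an equivalent single-head formula. He suggested two extensions [Lib20c]. One is to settle for few duplicated heads, since each at most doubles the cost of forgetting. The other is to apply the method to logics that contain definite Horn logic.

Each extension depends on two things: that a formula with few duplicates can be found, and that few duplicates are harmless. This article examines both for definite Horn logic and for $\mathcal{EL}$.

The counterpart of a single-head formula in $\mathcal{EL}$ is a terminology, where each concept name has at most one axiom. The counterpart of a duplicated head is a general inclusion, an axiom outside the terminology. Each logic has exactly one of the two properties.

| | minimizing the duplicates | forgetting with few duplicates |
|---|---|---|
| definite Horn | W[P]-hard to approximate (Theorem 2) | fixed-parameter tractable (Theorem 1) |
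| $\mathcal{EL}$ | polynomial (Theorem 3) | ExpTime-complete existence and triply exponential size with one duplicate (Theorem 4) |

Minimizing the number of clauses of a Horn formula is NP-hard [ADS86], and its approximability is well studied [BG14, BBČKM18, BČM26]. That work measures the total number of clauses. Theorem 2 concerns the excess over the number of heads. Theorem 1 is a short combination of resolution [Got87] and body minimization [Mai80]. It shows that the benefit of the best reconstruction is available without finding it.

For $\mathcal{EL}$ terminologies, forgetting can be computed in exponential time under a condition on loops [KWW09]. Whether two terminologies have the same consequences on given symbols is decidable in polynomial time [KLWW12]. For arbitrary ontologies, this comparison is ExpTime-complete [LW10], and so is the existence of the result of forgetting [LSW12]. The result may be triply exponential [NR14]. These lower bounds use a growing number of general inclusions. Theorem 4 obtains all three with one per ontology.

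Absorption [HT00] removes general inclusions by syntactic rules. Theorem 3 reaches the minimum over all equivalent ontologies.

Section 2 collects the known results that are used. Section 3 is about Horn formulae. Section 4 reconstructs ontologies. Section 5 shows what a single general inclusion can do.

## 2 Previously

### 2.1 Horn formulae

A formula is a set of clauses $B\to x$, where the body $B$ is a set of variables and the head $x$ is not in $B$. Its number of *duplicates* is the number of its clauses minus the number of its heads. The least number of duplicates in a formula equivalent to $F$ is $\mathrm{dup}(F)$.

The following facts are used.

- Adding all non-tautological resolvents on $x$ and deleting the clauses that contain $x$ forgets $x$.
- An equivalent formula with the least number of distinct bodies can be found in polynomial time [Mai80].
- Whether a monotone circuit is satisfied by setting at most $k$ inputs to true is W[P]-complete with parameter $k$ [ADF95]. Gates are binary conjunctions and disjunctions, and constants are not allowed.

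### 2.2 Ontologies

Concepts of $\mathcal{EL}$ are built from $\top$ and concept names by $C\sqcap D$ and $\exists r.C$. A concept can be seen as a finite labeled tree. An element satisfies it if this tree maps homomorphically into the interpretation with the root going to that element.

A *terminology* is a set of axioms $A\sqsubseteq C$ and $A\equiv C$ whose left sides are distinct names. It is *acyclic* if no name depends on itself through the right sides. An *ontology* is a terminology plus a finite set of *general inclusions* $C\sqsubseteq D$. When the inclusions of an ontology are listed or counted, a definition $A\equiv C$ stands for two. Ontologies are equivalent if they have the same models.

Let $\Sigma$ be the set of symbols to remember. A *result of forgetting* from $T$ is an ontology over $\Sigma$ that entails the same inclusions over $\Sigma$ as $T$. It may not exist.

The following facts are used.

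- Entailment is decidable in polynomial time [BBL05].
- Every $T$ has a canonical model $J$. For each subconcept $E$ of $T$, it has an element $d_E$ that satisfies a concept $C$ exactly when $T\models E\sqsubseteq C$ [LW10].
- A pair in the direct product of two interpretations satisfies a concept exactly when both components do.
- The existence of a result of forgetting is in ExpTime [LSW12]. So is checking whether two ontologies entail the same inclusions over $\Sigma$ [LW10].

## 3 Cheap heads that cannot be found

### 3.1 Forgetting without reconstructing

**Algorithm 1.** Minimize the number of bodies of $F$. Then, for each variable to forget, resolve it out and minimize the number of bodies again.

**Theorem 1.** *Algorithm 1 forgets any set $X$ of variables from a definite Horn formula $F$ in time $2^{O(\mathrm{dup}(F))}|F|^{O(1)}$.*

*Proof.* Let $F$ have $N$ variables, and let $G$ be an equivalent formula with $k=\mathrm{dup}(F)$ duplicates. Choosing one clause for each head of $G$ gives at most $2^k$ single-head subformulae.

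Forward chaining derives each variable once. Every clause entailed by $G$ is therefore entailed by one of these subformulae. As a result, forgetting $X'\subseteq X$ from $G$ is equivalent to the union of the results of forgetting $X'$ from them.

Resolving a variable out of a single-head formula leaves it single-head. Thus the union has at most $2^kN$ clauses.

Every minimized formula in the run is equivalent to such a union, so it has $b\le 2^kN$ bodies. The next resolution step produces at most $b+b^2$ bodies. Every step takes time polynomial in $|F|$ and $2^kN$. ∎

The dependence on $k$ has to be exponential. Forgetting $x_1,\dots,x_k$ from the clauses $a_i\to x_i$, $b_i\to x_i$ and $x_1\cdots x_k\to y$ requires $2^k$ clauses.

### 3.2 Heads or tails

A single-head formula contains no alternatives, but choosing one does involve alternatives. When two bodies need the same head, either may be routed through the other. This choice can simulate a disjunction.

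A *rule system* is a finite set of items. Each item $j$ has two premises $\Pi_j^0$ and $\Pi_j^1$, which are nonempty sets of other items. An item can be added to a set that contains one of its premises. A set is *generating* if all items can be obtained from it in this way.

The formula of a rule system has a variable $g_j$ for each item, and a variable $w(i,j,b)$, called a wire, for each $i\in\Pi_j^b$. Define:

- $R$, the set of all variables $g_j$;
- $In_j^b$, the set of wires $w(\cdot,j,b)$;
- $Out_j$, the set of wires $w(j,\cdot,\cdot)$;
- $K_j^b=(R\setminus\{g_j\})\cup Out_j\cup In_j^b$.

The sets $R$ and $K_j^b$ are the *keys*. The formula $F$ contains $K\to x$ for every key $K$ and every variable $x\notin K$.

**Lemma 1.** *If the smallest generating set has size $s$, then $s/2\le \mathrm{dup}(F)\le s$.*

*Proof.* Let $U$ be generating, and fix an order of generation. For $j\notin U$, let $b_j$ be the index of the premise used for $j$. Let $G$ comprise the following clauses:

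- $K_j^0\to g_j$ and $K_j^1\to g_j$ for $j\in U$;
- $K_j^{b_j}\to g_j$, and $K_j^{1-b_j}\to w$ for all $w\in In_j^{b_j}$, for $j\notin U$;
- $R\to w$ for every remaining wire $w$.

This formula is contained in $F$ and has $|U|$ duplicates. Every key derives $R$ in it. Equivalence follows if $R$ derives every wire.

Consider the items $j\notin U$ in reverse order of generation. The wires of $In_j^{1-b_j}$ follow directly from $R$. So does a wire $w(j,i,c)\in Out_j$, unless $i\notin U$ and $c=b_i$. In that case $i$ is generated after $j$, and the wire has already been derived. Hence $R$ derives $K_j^{1-b_j}$, and then $In_j^{b_j}$. This proves the upper bound.

For the lower bound, let $G$ be equivalent to $F$ and have $k$ duplicates. A set that contains no key entails nothing new, so every body of $G$ contains a key. Shrinking the body to that key preserves equivalence and adds no duplicates. All bodies may therefore be assumed to be keys.

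Call $j$ *clean* if every head of a clause with body $K_j^0$ or $K_j^1$ has only one clause in $G$. At most $2k$ clauses share their head with another clause. Thus at most $2k$ items are not clean.

Let $j$ be clean. All keys other than $K_j^0$ and $K_j^1$ contain $g_j$. These two must derive $g_j$, so its only clause is $K_j^{b_j}\to g_j$ for some $b_j$. The key $K_j^{1-b_j}$ must reach $K_j^{b_j}$ before any other key is available. It is therefore the body of a clause for each wire in $In_j^{b_j}$, and these wires have no other clauses.

Run forward chaining from $R$. It derives the nonempty set $In_j^{b_j}$, so there is a first time $t_j$ at which it contains $K_j^{1-b_j}$. If $i\in\Pi_j^{b_j}$ is clean, both its keys contain $w(i,j,b_j)$, which implies $t_i>t_j$.

The clean items can thus be generated from the others in decreasing order of $t_j$. This proves $s\le 2k$. ∎

### 3.3 Mind the gap

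The gap is widened by the hashing construction of Marx [Mar13], here with a range that grows with the size of the circuit.

**Theorem 2.** *Given $k\ge1$ and a definite Horn formula $F$ on $N$ variables, distinguishing $\mathrm{dup}(F)\le k$ from $\mathrm{dup}(F)>N^{1/(12k)}$ is W[P]-hard with parameter $k$. This holds even if $N$ is required to exceed any given computable function of $k$.*

*Proof.* Let $C$ be a monotone circuit with inputs $1,\dots,n$. Add unused inputs until $n$ exceeds both the number of gates and a sufficiently large computable function of $k$. Set
$$\ell=\lfloor n^{1/(k+1)}\rfloor,\qquad q=7\ell^2\lceil\log_2 n\rceil .$$

For $p\le q$ and a tuple $c$ of $k$ residues modulo $p$, obtain $C_{p,c}$ from $C$ as follows: replace every input whose residue is not in $c$ by the conjunction of all $n$ inputs. Let
$$C'=\bigwedge_{p\le q}\ \bigvee_c\ C_{p,c}.$$
Since $q^{k+1}\le n^2(7\lceil\log_2n\rceil)^{k+1}\le n^3$, this circuit has size $O(n^4)$.

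A set of at most $k$ inputs that satisfies $C$ also satisfies $C'$.

Conversely, let $S$ satisfy $C'$, with $|S|\le\ell$. The product of the positive differences of its elements is less than $2^q$. Since $\mathrm{lcm}(1,\dots,q)\ge2^q$ for $q\ge7$ [Nai82], some $p\le q$ does not divide this product. The elements of $S$ have distinct residues modulo $p$. The conjunction of all inputs is false on $S$, and some $C_{p,c}$ is true. Thus at most $k$ elements of $S$ satisfy $C$.

Now take $\ell+1$ copies of $C'$ that share their inputs. The inputs and the gates are the items of a rule system:

- both premises of a conjunction are the set of its arguments;
- each premise of a disjunction is one of its arguments;
- both premises of an input are the set of the $\ell+1$ outputs.

If at most $k$ inputs satisfy $C$, they generate the outputs, then all inputs, then all gates.

Suppose instead that some set $U$ of size at most $\ell$ is generating. It misses an input, and it misses all gates of some copy. The output of that copy is generated before the first input outside $U$. Hence the inputs in $U$ satisfy $C'$, and at most $k$ inputs satisfy $C$.

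By Lemma 1, positive instances give $\mathrm{dup}(F)\le k$, and negative ones give $\mathrm{dup}(F)>n^{1/(k+1)}/2$. Since $n\le N=O(n^5)$, the latter value exceeds $N^{1/(12k)}$ when $n$ is large enough in terms of $k$. ∎

Equivalence of Horn formulae can be checked in polynomial time, so the output of a reconstruction algorithm can be verified. This gives the following consequence.

**Corollary 1.** *Let $f$ be computable, and assume $\mathrm{FPT}\neq\mathrm{W[P]}$. No algorithm, given $F$ and $k\ge\mathrm{dup}(F)$, finds in time $f(k)|F|^{O(1)}$ an equivalent formula with at most $f(k)(\log N)^{f(k)}$ duplicates.*

## 4 Reconstructing a terminology

A general inclusion may have a conjunction on its right side. Minimizing general inclusions is therefore closer to minimizing bodies than to minimizing clauses.

The algorithm uses canonical bases of implications [GD86] relative to background knowledge [Stu96], as has been done for axiomatizing finite interpretations in $\mathcal{EL}$ [Dis11]. The new point is to determine which elements of the basis a terminology can supply.

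### 4.1 The view from the root

Fix an ontology $T$. Its *atoms* are the concept names and existential restrictions that occur in it. Every subconcept $C$ is the conjunction of a set $at(C)$ of atoms. A set of atoms also stands for its conjunction.

A set of atoms is *coherent* if, whenever it contains $\exists r.E$, it contains every atom $\exists r.E'$ such that $T\models E\sqsubseteq E'$. It is *closed* if, in addition, it contains $at(D)$ whenever it contains $at(C)$ for an inclusion $C\sqsubseteq D$ of $T$. The least closed superset $cl(B)$ of $B$ is computable in polynomial time.

For coherent $K$, let $I_K$ be the canonical model $J$ plus a new root. The root has the names in $K$, and an $r$-edge to $d_E$ for each $\exists r.E\in K$. A concept *holds at* $K$ if this root satisfies it.

The atoms that hold at $K$ are exactly those in $K$. Thus $I_K$ is a model of $T$ exactly when $K$ is closed. It follows that $cl(B)$ is the set of atoms entailed by $B$ under $T$. A concept that holds at $K$ also holds at its coherent supersets.

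The next lemma applies to arbitrary concepts, including those that do not occur in $T$.

**Lemma 2.** *Let $K$ and $L$ be coherent, with $K\cap L$ closed. If $T\models C\sqsubseteq D$ and $C$ holds at both $K$ and $L$, then so does $D$.*

*Proof.* Restrict $I_K\times I_L$ to $J\times J$ and the pair of roots. The part $J\times J$ is a model of $T$. The atoms satisfied by the pair of roots form the closed set $K\cap L$. Thus the whole structure is a model of $T$. The pair satisfies $C$, hence $D$, and so do both components. ∎

### 4.2 Critical bodies

By recursion on containment, a coherent set $P$ is *critical* if it is not closed and contains $cl(Q)$ for every critical $Q\subsetneq P$. The following properties are standard for canonical bases.

**Lemma 3.**

1. *A coherent set that is not closed contains some critical $P$ without containing $cl(P)$.*
2. *If $P$ is critical, $L$ is closed and $P\not\subseteq L$, then $P\cap L$ is closed. In particular, $B\subseteq P$ and $cl(B)\ne cl(P)$ imply $cl(B)\subseteq P$.*
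3. *Two distinct critical sets with the same closure have a closed intersection.*
4. *The critical sets can be listed in polynomial time.*

*Proof.* For (1), if no proper subset is a witness, the set itself is critical and is one.

For (2), every critical subset of $P\cap L$ is properly contained in $P$. Its closure lies in both $P$ and $L$, and (1) applies. The particular case is $L=cl(B)$.

For (3), neither set contains the other, and the same argument applies.

For (4), let $P$ be critical. It violates an inclusion of $T$, with left side $B$. By (2), $cl(B)=cl(P)$. Let $B^\circ$ be the least coherent superset of $B$ that contains $cl(B')$ whenever it contains a left side $B'$ with $cl(B')\ne cl(B)$. By (2), $B^\circ\subseteq P$, so $B^\circ$ is not closed.

By (1), $B^\circ$ contains a critical $Q$ but not $cl(Q)$. If $Q\ne P$, then $cl(Q)\subseteq P$. All left sides used in closing $Q$ then have closure different from $cl(B)$. This gives $cl(Q)\subseteq B^\circ$, a contradiction. Hence $P=B^\circ$.

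There is thus one candidate for each inclusion of $T$. The definition can be tested on the candidates in order of size. ∎

For critical $P$, let $N(P)$ be the set of names $A$ such that $cl(\{A\})=cl(P)$. The set $P$ is of one of three kinds:

- *named*, if it contains a name in $N(P)$;
- *defining*, if $P=cl(P)\setminus N(P)$;
- *general*, otherwise.

**Algorithm 2.** Output the following ontology $T'$.

1. For each name $A$ of $T$, output $A\equiv P$ if $A\in N(P)$ for a defining set $P$. Otherwise, output $A\sqsubseteq cl(\{A\})$.
2. For each general set $P$, output the general inclusion $P\sqsubseteq cl(P)$.

A defining set is determined by its closure, so the first step produces a terminology.

**Lemma 4.** *$T'$ is equivalent to $T$.*

*Proof.* All axioms of $T'$ follow from $T$.

In the other direction, $T'$ entails $P\sqsubseteq cl(P)$ for every critical $P$. For general sets this is an axiom. For defining sets it follows from the definitions of the names in $N(P)$. Consequently $T'\models A\sqsubseteq cl(\{A\})$ for all names, which covers the named sets.

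It remains to show $T'\models C\sqsubseteq cl(at(C))$ for every subconcept $C$ of $T$. This is done by induction on the nesting depth of existential restrictions.

If $\exists r.E\in at(C)$ and $T\models E\sqsubseteq E'$ for an atom $\exists r.E'$, then $T'\models E\sqsubseteq E'$ by induction. Thus $T'$ derives from $C$ the least coherent superset of $at(C)$. Repeatedly adding the closures of critical subsets preserves coherence. By Lemma 3(1), it ends in a closed set. ∎

### 4.3 No ontology does better

**Lemma 5.** *Every ontology $T''$ equivalent to $T$ has at least as many general inclusions as there are general sets.*

*Proof.* Let $P$ be general. Start from $K=P$. While the terminology of $T''$ has a definition $A\equiv C$ such that $A\notin K$ and $C$ holds at $K$, add $A$ to $K$. Call the final set $K_P$.

*Every added name is in $N(P)$.* Assume this of the names added before $A$. Since $C$ holds at $K$, it holds at $cl(P)$, and so $A\in cl(P)$. Suppose that $L=cl(\{A\})$ differs from $cl(P)$. Then $L$ does not contain $P$ and contains no name of $N(P)$. Thus $K\cap L=P\cap L$ is closed. The concept $C$ holds at $K$ and at $L$. Lemma 2 gives $A\in K$, a contradiction.

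*The terminology of $T''$ is true in $I_{K_P}$.* Only the root needs checking. The right-to-left halves of the definitions hold by construction. The only axiom of an added name is the definition that caused its addition, and its right side holds. A name $A\in P$ is not in $N(P)$, so $cl(\{A\})\subseteq P$ by Lemma 3(2). The right side of its axiom holds at $cl(\{A\})$, hence at $K_P$.

The set $K_P$ is not closed, because $P\subseteq K_P\subseteq P\cup N(P)\subsetneq cl(P)$. Some general inclusion of $T''$ therefore fails at $K_P$.

Suppose that the same inclusion $C\sqsubseteq D$ fails at $K_P$ and $K_Q$, where $P\ne Q$.

If the closures differ, assume $cl(P)\not\subseteq cl(Q)$ by symmetry. Then $K_P\cap cl(Q)=P\cap cl(Q)$ is closed, and $C$ holds at $K_P$ and at $cl(Q)$. By Lemma 2, $D$ holds at $K_P$, a contradiction.

If the closures coincide, $P\cap Q$ is closed. No name is added to both sets. Indeed, let $A$ be the first such name in the construction of $K_P$, and let $K$ be the set just before its addition. Then $K\cap K_Q=P\cap Q$, and the right side of the definition of $A$ holds at $K$ and at $K_Q$. Lemma 2 would give $A\in K$.

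Hence $K_P\cap K_Q=P\cap Q$, and Lemma 2 again contradicts the failure of $C\sqsubseteq D$. ∎

Lemmas 3, 4 and 5 prove the following.

**Theorem 3.** *Given an $\mathcal{EL}$ ontology, Algorithm 2 computes in polynomial time an equivalent ontology with the least possible number of general inclusions. In particular, equivalence to a possibly cyclic terminology is decidable in polynomial time.*

## 5 One inclusion too many

If Algorithm 2 leaves no general inclusion, the algorithms for terminologies apply. This section shows that leaving one may be as bad as leaving many.

### 5.1 Disjunction for free

A terminology can hide disjunctions in the left side of a general inclusion: a name satisfies a part of that side by generating a private copy of it. Similar uses of anonymous successors appear in lower bounds for query rewriting [KKPZ12].

Fix one role $r$, a set of names called *labels*, and a further name $M$. A *test* is an expression
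$$E::=\bot\ \mid\ E\sqcap E\ \mid\ \exists r.E\ \mid\ E\sqcup L,$$
where $L$ is a label or $M$. A name or a set of names stands for its disjunction with $\bot$. The notation $\exists r^h$ abbreviates $h$ nested restrictions.

Fix a test $E$ of depth $h$ that holds only at nodes having a label, and mentions $M$ only below $\exists r$. Replace each occurrence of $\bot$ in $E$ by a different fresh name, and erase every $\sqcup L$. This turns each subexpression occurrence $F$ into an $\mathcal{EL}$ concept $\overline F$.

Some labels are declared *watched*. The ontology $T_E$ has the single general inclusion $\overline E\sqsubseteq M$, and the following axioms:

- $L\sqsubseteq\overline F$ for each occurrence $F\sqcup L$ in $E$;
- $L\sqsubseteq\exists r^h.\top$ for each label $L$;
- $D_L\equiv L\sqcap M$ for each watched label $L$, where $D_L$ is a new name.

After merging inclusions with the same left side, these axioms form an acyclic terminology of polynomial size. The set $\Sigma$ comprises $r$, the labels and the names $D_L$.

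A concept over $\Sigma$ is a finite tree $t$. It is evaluated as follows.

1. Every node that has $D_L$ receives $L$ and is *marked*.
2. From the leaves up, a node is marked if it satisfies $E$, reading $M$ as "marked".
3. Every marked node with a watched label $L$ receives $D_L$.
4. Every node with a label receives a path of $h$ new nodes without names.

The resulting tree, without the marks, is $t^*$.

**Lemma 6.** *For concepts $t$ and $C$ over $\Sigma$, $T_E\models t\sqsubseteq C$ holds exactly when the root of $t^*$ satisfies $C$.*

*Proof.* By induction on the height of the node and on the subexpression, $T_E$ derives $\overline F$ wherever $F$ holds in the marked tree. It therefore derives all marks, and all of $t^*$. This proves one direction.

For the other, build a model. Take the tree after step 3, with $M$ at the marked nodes. At each node having $L$, attach the tree of the right side of each inclusion $L\sqsubseteq C'$ of the terminology, identifying its root with that node.

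The terminology is now satisfied. The new nodes have no names in $\Sigma$, and lie at most $h$ steps below a node with a label. The root thus satisfies the same concepts over $\Sigma$ as in $t^*$. It remains to check $\overline E\sqsubseteq M$.

Call *units* the test $E$ and the occurrences immediately below an $\exists r$. Every $\overline F$ contains a fresh name. A fresh name and its relative depth determine the unit. Consequently, a new node created for a unit $F$ satisfies $\overline{F'}$ for no other unit $F'$. Nodes on the nameless paths satisfy none. In particular, no new node satisfies $\overline E$.

Let $v$ be an original node. The claim is that $\overline F$ at $v$ implies $F$ at $v$, for every unit $F$. It is proved by induction on the depth of $F$.

Consider the occurrences $G$ in $F$ that are not below a further $\exists r$. Call $G$ *covered* if it lies within the left argument of one such occurrence $G'\sqcup L$, where $v$ has $L$. A structural induction shows that if $\overline G$ holds at $v$, then $G$ holds at $v$ or is covered:

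- If $G$ is $\bot$, its fresh name can only reach $v$ through an attachment that covers $G$.
- If $G$ is $\exists r.F'$, the witness is an original child or a new child. In the first case, the induction on depth applies. In the second, the child was created for $F'$ by an attachment that covers $G$.
- If $G$ is a conjunction, a covered argument makes it covered.
- If $G$ is a disjunction, a covered left argument makes it true or covered.

The unit $F$ itself is not covered, which proves the claim. Thus $\overline E$ holds only at marked nodes. ∎

### 5.2 Builders and checkers

A *tiling system* has a finite set of tiles, an initial tile $\theta_0$ and a distance $n\ge2$, written in unary. Each tile $\theta$ has a set $V(\theta)$ of tiles, and a list of pairwise disjoint sets of tiles called its *requirements*.

A *tiling* is a finite tree of tiles with root $\theta_0$ such that:

- a node $\theta$ has exactly one child for each requirement, with a tile in that requirement;
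- every node $n$ steps below a node $\theta$ has a tile in $V(\theta)$.

One general inclusion computes one bit per node. Two bits are needed: whether the requirements are met below the node, and whether the second condition is violated below it. They are stored in alternate nodes.

The labels are the tiles $\theta$, a *checker* $\theta'$ for each tile, and $\star$. The checkers and $\star$ are watched.

The *spread* of a tiling has root $\star$, followed by the tiling with each node $\theta$ replaced by an edge from $\theta$ to $\theta'$. The children of the node are attached to $\theta'$.

Let $Lab$ be the set of labels, $Chk$ the set of checkers, and $Bad_\theta=\{\eta'\mid\eta\notin V(\theta)\}$. For a test $F$, define
$$F^+=\mathop{\sqcap}_{L\in Lab}\bigl(F\sqcup(Lab\setminus\{L\})\bigr).$$
It holds where $F$ holds or the node has at least two labels. With $S$ ranging over the requirements of $\theta$, define
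$$
\begin{aligned}
E_\theta&=\exists r.\Bigl(\theta'\sqcap\mathop{\sqcap}_{S}\exists r.(S\sqcap M)\Bigr),\\
E_{\theta'}&=\exists r.\Bigl(\exists r.\bigl(Chk\sqcap((\exists r^{2n-2}.Bad_\theta)\sqcup M)\bigr)\Bigr)^+,\\
E_\star&=\exists r.\Bigl(\theta_0\sqcap\bigl((\exists r.(\theta_0'\sqcap M))\sqcup M\bigr)\Bigr),\\
E&=Lab\sqcap\mathop{\sqcap}_{L\in Lab}\bigl(E_L\sqcup(Lab\setminus\{L\})\bigr).
\end{aligned}
$$

The test $E$ has polynomial size and depth $2n$. It fails at a node with no label and holds at a node with two or more. At a node whose only label is $L$, it agrees with $E_L$.

**Lemma 7.** *In the evaluation of a tree, let $v$ have the only label $\star$ and not be marked in step 1. It is marked in step 2 exactly when one of the following holds:*

1. *some child of $v$ has label $\theta_0$, and has either a second label or a marked child with label $\theta_0'$;*
2. *the spread of some tiling maps homomorphically into the tree, with its root going to $v$.*

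*Proof.* Condition (1) implies $E_\star$. Under (2), the images of the tile nodes are marked from the leaves up, and $E_\star$ holds again.

Conversely, suppose that $E_\star$ holds and (1) fails. Then $v$ has a marked child $u$ whose only label is $\theta_0$.

A marked node whose only label is a tile $\theta$ satisfies $E_\theta$, since tiles are not watched. Starting from $u$, choose witnesses for these tests: a checker child and, below it, a marked node for each requirement. Continue from the latter nodes, stopping at any that has two labels.

If the process stops in this way, the checker just above is marked, because of the operator $+$.

Otherwise, the process gives a finite tree of tiles that meets all requirements. If this is a tiling, (2) holds. If not, a node $\theta$ has a forbidden tile $n$ steps below it. Its checker is marked because of $Bad_\theta$.

A marked checker in the chosen structure causes the preceding checker to be marked. The mark reaches the chosen child of $u$, contrary to the failure of (1). ∎

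**Lemma 8.** *A result of forgetting from $T_E$ exists exactly when the number of tilings is finite. Every result has at least as many inclusions as there are tilings.*

*Proof.* Suppose that the tilings are finitely many. Let $d$ be at least $2n$ and at least the depth of every spread. Let $U$ contain:

- $D_L\sqsubseteq L$ for each watched label;
- $L\sqsubseteq\exists r^h.\top$ for each label;
- every inclusion $C\sqsubseteq D_L$ entailed by $T_E$, with $C$ over $\Sigma$ and of depth at most $d$.

These are finitely many up to equivalence, and all follow from $T_E$. By Lemma 6, it suffices to show that $U$ derives $t^*$ from $t$.

Proceed from the leaves up. Suppose that $D_L$ is to be added at $v$, and the descendants of $v$ already have all their names from $t^*$. If $v$ has two labels, these alone entail $D_L$. If its only label is a checker, its test reads marks only at checkers, where the names $D_{\theta'}$ display them. If its only label is $\star$, Lemma 7 applies.

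In each case the first $d$ levels below $v$ entail $D_L$. Thus $U$ derives it.

Now let $U$ be any result of forgetting, and let $t$ be the spread of a tiling $\tau$. By induction from the leaves, no checker in $t$ is marked. The only defined name in $t^*$ is therefore $D_\star$, at the root. Applying Lemma 6 at each node shows that $t^*$ is a model of $U$.

Remove $D_\star$ from the root, and call the tree $t^-$. Since $U\models t\sqsubseteq D_\star$, some inclusion $C\sqsubseteq D$ of $U$ fails in $t^-$. It can only fail at the root. Since it holds in $t^*$, the name $D_\star$ is a conjunct of $D$.

Thus $T_E\models C\sqsubseteq D_\star$, and $C$ maps into $t^-$. This map shows that $C$ has no defined name and no node with two labels. Its evaluation marks no checker, since the image of that checker would have a defined name in $t^*$.

By Lemma 7, the spread of some tiling $\tau_C$ maps into $C$, and hence into $t$. The requirements of a tile are disjoint and have one child each, so this forces $\tau_C=\tau$. The inclusion determines $\tau$, and different tilings need different inclusions. ∎

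### 5.3 Machines

The remaining step is the usual encoding of computations by tiles.

Consider an alternating machine confined to $n\ge2$ cells. Each non-halting configuration has two numbered moves, which may coincide or leave the head still. An *accepting tree* is a finite computation tree with numbered edges. It takes both moves in universal states and one in existential states, and all its leaves accept.

**Lemma 9.** *From such a machine and its input, one can construct in polynomial time a tiling system with as many tilings as there are accepting trees.*

*Proof.* Each edge of an accepting tree becomes a row of $n$ tiles $(i,a,q,p,b,j,f)$. Here $a$ is the symbol in cell $i$, $q$ is a non-halting state, $p$ is the head position, $b$ is the scanned symbol, and $j$ is the number of the move. The flag $f$ identifies a first row. Only tiles with $a=b$ when $i=p$ are allowed, and flagged tiles must agree with the input.

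For $i<n$, the only requirement comprises the tiles for cell $i+1$ with the same $q,p,b,j,f$.

For $i=n$, let $S_1$ and $S_2$ comprise the unflagged tiles for cell 1 with the next state and head position, and with moves 1 and 2 respectively. The requirements depend on the next state:

- $S_1$ and $S_2$ if it is universal;
- $S_1\cup S_2$ if it is existential;
- none if it accepts;
- the empty set if it rejects.

The additional tile $\theta_0$ has the analogous requirements for the initial configuration, with flagged tiles.

The set $V(\theta_0)$ contains all tiles. For every other tile, $V(\theta)$ comprises the tiles whose symbol is the content of cell $i$ after the move.

Each row is determined by the preceding row and its move number. This gives the bijection. ∎

**Theorem 4.** *Consider $\mathcal{EL}$ ontologies made of an acyclic terminology and one general inclusion. The following hold, even with a single role and with only concept names forgotten.*

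1. *Deciding whether a result of forgetting exists is ExpTime-complete.*
2. *For every $m$, there is such an ontology of size polynomial in $m$ for which a result of forgetting exists, and every result has at least $2^{2^{2^m}}$ inclusions.*
3. *Deciding whether two such ontologies entail the same inclusions over a given $\Sigma$ is ExpTime-complete.*

*Proof.* The upper bounds are in Section 2.2.

For (1), take an alternating polynomial-space machine for an ExpTime-complete language [CKS81]. Before acceptance, insert an existential state that may either repeat or accept. Accepted inputs now have infinitely many accepting trees, and rejected inputs have none. By Lemmas 8 and 9, a result of forgetting exists exactly for the rejected inputs. ExpTime is closed under complement.

For (2), take a machine that counts to $2^m$ in space $O(m)$. Make all its counting states universal, with two identical moves. End with an existential state whose two moves both accept. There are at least $2^{2^m}$ branches, each with an independent final choice. The number of accepting trees is finite and at least $2^{2^{2^m}}$. Lemmas 8 and 9 apply.

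For (3), compare the ontology in (1) with the one obtained by giving $\theta_0$ the empty set as its only requirement. The second system has no tiling.

By Lemma 7 and the definition of the checker tests, the defined names in $t^*$ are determined from the leaves up by $t$, $V$ and the set of tilings. If the first system has no tiling either, Lemma 6 gives the same consequences over $\Sigma$. Otherwise, the spread of a tiling entails $D_\star$ only in the first ontology. ∎

The inclusion $\overline E\sqsubseteq M$ can be replaced by $A\equiv\overline E$ and $A\sqsubseteq M$, with a new name $A$ that is also forgotten. Theorem 4 therefore holds when the only departure from an acyclic terminology is that one name has two axioms.

## 6 Conclusions

Reconstructing a formula with few duplicates is not a general route to efficient forgetting in either logic.

For definite Horn formulae, even a very loose approximation of the best reconstruction is not fixed-parameter tractable unless $\mathrm{FPT}=\mathrm{W[P]}$. Forgetting does not need it: minimizing bodies between resolution steps already gives a running time exponential only in the optimal number of duplicates.

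For $\mathcal{EL}$, the best reconstruction is available in polynomial time. It extends the polynomial comparison of terminologies to all ontologies that are equivalent to terminologies. That extension cannot reach ontologies with one general inclusion, where the problem is ExpTime-complete.

Theorem 2 treats the number of duplicates as a parameter. It does not decide the complexity for a fixed number, including zero.
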